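# FOLLOW-THE-FILTERED-LEADER FOR ADVERSARIAL BANDITS: THE PRICE OF WRONG FEEDBACK IS ITS 2-VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise, contamination and privacy mechanisms all make a bandit learner observe something other than the loss that defines its regret. Existing guarantees for adversarial bandits either rely on a martingale structure in these errors or pay for the sum of their absolute values. We determine the price of general errors. Let $V$ be the largest 2-variation of an arm's cumulative error. We give an algorithm that, without knowing $V$, has regret $\widetilde O(\sqrt{KT}+V)$ over $T$ rounds with $K$ arms, with high probability and against adaptive adversaries. We prove a matching lower bound for every class of errors that is closed under reducing oscillations on intervals. One algorithm is therefore minimax optimal, up to logarithms, for all these classes at once. Fixed-rate perturbed and regularized leaders can suffer $\Omega(T^{2/3})$ regret already when $V\le\sqrt T$. Our main tool is a filter that gives the iterates of a regularized leader polylogarithmic 2-variation on every input, while nearly preserving its regret. We obtain tight rates under long-range dependent noise, and guarantees for heavy tails, Huber contamination and local privacy under pairwise independence alone.

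## 1 INTRODUCTION

In the adversarial multi-armed bandit problem (Auer et al., 2002), a learner repeatedly picks one of $K$ arms and competes with the best fixed arm over $T$ rounds. The model assumes nothing about how the losses evolve. It does assume that the feedback is exact.

The paper *Follow-the-Perturbed-Leader for Adversarial Bandits: Heavy Tails, Robustness, and Privacy*, cited below as [HRP], treats three kinds of inexact feedback with one algorithm: heavy-tailed noise, Huber contamination and Local Differential Privacy (LDP). Its organizing idea is the stability of the learner from one round to the next. In all three settings, the errors are independent across rounds.

Once independence is dropped, the standard alternative is to treat errors as corruption and pay their total absolute size. This gives no credit for cancellation. Correlated noise, stale readings and rounding with a carried remainder can all have total size $\Theta(T)$, although their sums over long intervals are small. This raises the general question behind the three settings of [HRP]: *which feedback errors can an adversarial bandit learner tolerate, and at what price?*

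**Our contributions.** The answer is a single norm. For an error sequence $\xi$, let
$$V(\xi)=\max_{I_1,\dots,I_n}\Big(\sum_k\Big(\sum_{t\in I_k}\xi_t\Big)^2\Big)^{1/2},$$
where the maximum is over families of disjoint intervals of rounds. This is the 2-variation of the cumulative error.

**(i)** We prove a regret bound of $\widetilde O(\sqrt{KT}+V)$, where $V$ is the largest value of this norm over the arms. The learner knows nothing about the errors (Theorem 1).

**(ii)** We show that $V$ is the right measure for every error pattern. For any sequence $\xi$, errors that oscillate no more than $\xi$ on each interval can force regret $\Omega(\sqrt{KT}+V(\xi))$ (Theorem 2).

**(iii)** We show that no-regret learning is compatible with stability at all time scales. For every $\delta$ simultaneously, our iterates make only $\widetilde O(1/\delta^2)$ successive moves of size $\delta$, however long each move takes (Theorem 3).

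**(iv)** We recover the rates targeted in [HRP], up to logarithms, under pairwise independence, and handle its three complications jointly (Section 8). The method extends to expert advice, linear bandits and online convex optimization (Section 9).

## 2 RELATED WORK

**Heavy Tails and Privacy.** Bubeck et al. (2013) studied heavy-tailed stochastic bandits. The adversarial version was treated by Huang et al. (2022), [HRP], Cheng et al. (2024) and Zhao et al. (2025). Private adversarial bandits were studied by Agarwal & Singh (2017) and Asi et al. (2025). These analyses use noise that is conditionally centered given the past.

**Corrupted Feedback.** Corruption is usually measured by a sum of absolute errors, in both stochastic bandits (Lykouris et al., 2018) and adversarial bandits (Yang et al., 2020). We follow the timing of Lykouris et al.: errors are fixed before the current arm is drawn. Attackers who react to the current arm are outside our model.

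**Dependent Errors.** Conditions on interval sums of errors are classical in stochastic approximation (Kushner & Clark, 1978). Finite-time results cover mixing data (Duchi et al., 2012), long-range dependence (Chandak et al., 2026) and linear bandits with mixing noise (Abélès et al., 2025). The objective is fixed in those works. Here the adversary can also change the true losses, in step with the errors.

**Techniques We Build On.** Lemma 1 is a discrete endpoint form of an inequality of Young (1936). Lemma 3 is the variational Rademacher–Menshov bound (see Lewko & Lewko, 2012). Our filter resembles the cascade memory of Benna & Fusi (2016), and is related to mixing past posteriors (Bousquet & Warmuth, 2002) and multi-scale discounting (Kapralov & Panigrahy, 2011). Negative divergence terms in regret bounds appear in Rakhlin & Sridharan (2013). The idea that non-Brownian paths offer a trading profit appears in Vovk (2008). Our lower bound extends the delay construction of Weinberger & Ordentlich (2002). To our knowledge, the characterization and the variation bound for no-regret iterates are new.

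## 3 PROBLEM SETUP

Let $T\ge K\ge2$ and $J=\lceil\log_2T\rceil$. In round $t$, an adversary who has seen the past chooses *true losses* $\mu_t\in[0,1]^K$ and *reports* $y_t\in[0,1]^K$. The learner then draws an arm $a_t$, suffers $\mu_{t,a_t}$, and sees only $y_{t,a_t}$. The error is $\xi_{t,i}=y_{t,i}-\mu_{t,i}$, and the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mu_{t,a_t}-\min_{i\in[K]}\sum_{t=1}^T\mu_{t,i}.$$
Signed and unbounded reports are treated in Section 8. The notations $O$ and $\Omega$ hide absolute constants. A tilde also hides logarithmic factors.

For a sequence $\xi$ and an interval $I\subseteq[T]$, write $\xi(I)=\sum_{t\in I}\xi_t$. A *dyadic interval of level $j$* has the form $(k2^j,(k+1)2^j]$. Every interval in $[T]$ splits into maximal dyadic intervals. There are at most two of each level, and their levels first rise and then fall.

**Definition 1** (Variation)**.** For $q\in[1,\infty]$, let $V_q(\xi)$ be the largest $\ell_q$ norm of $(\xi(I_1),\dots,\xi(I_n))$ over families of disjoint intervals. Thus $V(\xi)=V_2(\xi)$. For a table of errors, put $V=\max_iV(\xi_{\cdot,i})$. For a path $x$ in a pseudometric space with distance $\rho$, put
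$$[x]_\rho=\max_{t_0<\dots<t_n}\Big(\sum_k\rho(x_{t_{k-1}},x_{t_k})^2\Big)^{1/2}.$$
We omit $\rho$ when it is the distance of the ambient norm.

**Definition 2** (Solid Class)**.** Let $\mathrm{osc}_I(\xi)=\max_{I'\subseteq I}|\xi(I')|$, the maximum being over subintervals. A nonempty class $\mathcal E\subseteq[-1,1]^T$ is *solid* if, whenever $\xi\in\mathcal E$ and $|\xi'(I)|\le\mathrm{osc}_I(\xi)$ for all intervals $I$, we also have $\xi'\in\mathcal E$.

*Remark* 1. Each $V_q$ is a norm, and its balls, intersected with $[-1,1]^T$, are solid. So are classes defined by sparsity, by per-round bounds, or by $|\xi(I)|\le\omega(|I|)$ with $\omega$ nondecreasing. Unions and intersections of solid classes are solid. Every single sequence generates a solid class.

## 4 MAIN RESULTS

**Theorem 1** (Upper Bound)**.** *Fix $\delta\in(0,1)$. Against every adaptive adversary, Algorithm 2 satisfies, with probability at least $1-\delta$,*
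$$\mathrm{Reg}_T=O\Big(\sqrt{KT\log T\,\log(K/\delta)}+V\log^4T\,\log K\Big).$$
*Here $V$ is computed from the realized errors. The algorithm uses only $K$, $T$ and $\delta$.*

Let $R^*(\mathcal E)$ be the minimax expected regret when the error sequence of each arm must lie in $\mathcal E$.

**Theorem 2** (Characterization)**.** *For every solid class $\mathcal E$,*
$$R^*(\mathcal E)=\widetilde\Theta\Big(\sqrt{KT}+\sup_{\xi\in\mathcal E}V(\xi)\Big).$$
*The lower bound loses only an absolute constant and holds for oblivious adversaries. The same algorithm attains the upper bound for every $\mathcal E$.*

The following examples are proved in Appendix A.

**Corollary 1.** *Let $1\le B\le T$ and $H\in[1/2,1]$. Up to logarithms, the minimax regret under each condition below, imposed on every arm, is as shown. Algorithm 2 attains all these rates without knowing $q$, $B$ or $H$.*

| Condition on the errors | Minimax regret |
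|---|---|
| $V_q\le B$, with $1\le q\le2$ | $\sqrt{KT}+B$ |
| $V_q\le B$, with $2<q<\infty$ | $\sqrt{KT}+T^{\frac{q-2}{2q-2}}B^{\frac q{2q-2}}$ |
| $\lvert\xi(I)\rvert\le B$ for all $I$ | $\sqrt{KT}+\sqrt{BT}$ |
| random, with $\mathbb E\,\xi(I)^2\le\lvert I\rvert^{2H}$ for all $I$ | $\min\{T,\sqrt K\,T^H\}$ |

*Remark* 2. If reports are $d$ rounds stale, or are moving averages over $d$ rounds, then $|\xi(I)|\le d$. The regret is then $\widetilde O(\sqrt{(K+d)T})$ with $d$ unknown. The last row of the table needs no mixing or martingale assumption.

*Remark* 3. Remark 9 of [HRP] observes that, in its model, adversarial environments are no harder than stochastic ones. This fails for general errors. If the true losses are constant in time and $|\xi(I)|\le B$ with $B$ known, regret $\widetilde O(\sqrt{KT}+B)$ is possible (Appendix A). Changing losses raise $B$ to $\sqrt{BT}$.

**Comparison with the State of the Art.** The general guarantee available for dependent errors comes from running a standard algorithm on the reports. It is $\widetilde O(\sqrt{KT}+\sum_t\max_i|\xi_{t,i}|)$. We always have
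$$V\le\max_i\sum_t|\xi_{t,i}|\le\sum_t\max_i|\xi_{t,i}|.$$
The first inequality can be loose by a factor $\sqrt T$, and the second by a factor $K$. In particular, Theorem 1 gives near-optimal regret in cases where the earlier bound is linear.

Section 5 explains the obstacle, and Sections 6 and 7 give the algorithm and its analysis. Sections 8 and 9 contain applications.

## 5 CHALLENGES FROM DEPENDENCE AND USEFUL INSIGHTS

Let $p_t$ be the learner's distribution. True and reported regret differ mainly by $\sum_t\langle p_t,\xi_t\rangle$. With martingale errors, this sum has mean zero. In general, an adversary can make $p_t$ oscillate and align the errors with the oscillation. This defeats Follow-the-Perturbed-Leader (FTPL) and Follow-the-Regularized-Leader (FTRL) for every perturbation law, regularizer and fixed learning rate, even with full information.

**Proposition 1.** *Let $K=2$. Suppose a rule plays arm 1 with a probability that is a fixed function of $\sum_{s<t}(y_{s,2}-y_{s,1})$. The function may depend on $T$. Then, for large $T$, some oblivious instance with $V\le\sqrt T$ forces expected regret $\Omega(T^{2/3})$.*

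The proof is in Appendix B. The next lemma identifies the stability that would prevent this attack.

**Lemma 1** (Young's Inequality at the Endpoint)**.** *Let $x_t$ lie in a normed space and $\xi_t$ in its dual, with $V(\xi)$ defined using the dual norm. Then*
$$\Big|\sum_{t=1}^T\langle x_t,\xi_t\rangle\Big|\le\big(\|x_1\|+J\,[x]\big)V(\xi).$$

*Proof.* Let $b_j(t)$ be the first round of the level-$j$ dyadic interval containing $t$. Then
$$x_t=x_1+\sum_{j<J}\big(x_{b_j(t)}-x_{b_{j+1}(t)}\big).$$
The $j$-th difference vanishes on the left half of each interval of level $j+1$. On the right half it is constant, and equals the increment of $x$ across the left half. These increments do not overlap. By Cauchy–Schwarz, each $j$ contributes at most $[x]V(\xi)$. The term $x_1$ contributes at most $\|x_1\|V(\xi)$. ∎

We therefore want iterates with polylogarithmic 2-variation. Single-step stability does not give this. Exponential weights moves by about $T^{-1/2}$ per round, so it can cross the simplex about $\sqrt T$ times.

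Our approach is to make such crossings profitable. Losses that drive the iterates back and forth contain trends, and a learner that slightly overweights recent losses gains from them. We arrange that movement at every time scale either earns negative regret on the reports or is charged to the usual stability term. Once the learner has moved enough, it has paid for a restart with half the learning rate. Only logarithmically many restarts can occur, and this limits the total movement. The learner never needs to detect the errors.

## 6 ALGORITHM DESIGN

Let $\mathcal X$ be a compact convex subset of a finite-dimensional space. Let $\Psi:\mathcal X\to[0,R]$ be continuous and strictly convex, with minimum $0$. Define
$$\Phi(z)=\min_{x\in\mathcal X}\{\langle x,z\rangle+\Psi(x)\},\qquad F(x,z)=\langle x,z\rangle+\Psi(x)-\Phi(z),$$
and let $x(z)$ be the minimizer. Put $P=(J+1)R$.

Ordinary FTRL stores the scaled cumulative loss in one vector. We spread it over $J+1$ registers and play the leader of the first. Neighboring registers are averaged on a dyadic schedule, so old losses gradually leave the first register.

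---

**Algorithm 1** Follow-the-Filtered-Leader

**Input:** regularizer $\Psi$, horizon $T$, initial scale $S_0>0$. Set $S=S_0$.

**Start of a phase:** set $z^0=\dots=z^J=0$ and $E=0$.

**For** the rounds $n=1,2,\dots$ of the phase:

1. Output $x=x(z^0)$ and receive a vector $g$.
2. *Loss step.* Set $z^0\leftarrow z^0+g/S$. Add $F(x,z^0)$ to $E$.
3. *Averaging steps.* For $j=1,\dots,J$ in order, if $2^j$ divides $n$:
   - let $c=(z^{j-1}+z^j)/2$;
   - add $F(x(c),z^{j-1})+F(x(c),z^j)$ to $E$;
   - set both $z^{j-1}$ and $z^j$ to $c$.
4. If $E\ge3P$, double $S$ and start a new phase.

---

We call the amount that a step adds to $E$ its *cost*. In global round $t$, let $x_t$ be the output, $g_t$ the input, $S_t$ the scale and $s_t$ the cost of the loss step. The product $S_ts_t$ is the usual stability term of FTRL.

**Theorem 3** (Regret and Stability at All Scales)**.** *Suppose that pseudometrics $\rho_1,\dots,\rho_m$ on $\mathcal X$ satisfy*
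$$F(x,z)\ge\sum_i\rho_i(x,x(z))^2\quad\text{for all }x,z.\tag{1}$$
*Suppose also that $|\langle x-x',g_t\rangle|\le S_0PT$ for all $t$ and all $x,x'\in\mathcal X$. Then, for every $u\in\mathcal X$,*
$$\sum_t\langle x_t-u,g_t\rangle\le S_0P+2\sum_tS_ts_t,\tag{2}$$
*and*
$$\sum_i[x]_{\rho_i}^2=O(RJ^3).\tag{3}$$

Both conclusions are deterministic. Inequality (2) is the standard FTRL bound, with the penalty multiplied by $J+1$ and the stability term doubled.

For bandits we use the implicit-exploration estimator (Kocák et al., 2014; Neu, 2015). It costs nothing to allow $N\ge2$ experts, where expert $e$ recommends the arm $\pi_t(e)$ in round $t$. Theorem 1 is the case $N=K$, $\pi_t(e)=e$.

---

**Algorithm 2** The Filtered Leader with Bandit Feedback

Run Algorithm 1 on the simplex over $[N]$, with $\Psi(p)=\sum_ep_e\log(Np_e)$, $R=\log N$ and $S_0=\sqrt{KT/P}$. Put $\Lambda=\log(3N/\delta)$ and $\gamma=\sqrt{\Lambda/(KT)}$.

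**For** $t=1,\dots,T$:

1. Receive $p_t$ from Algorithm 1. Draw $a_t\sim w_t$, where $w_{t,i}=\sum_{e:\pi_t(e)=i}p_{t,e}$.
2. Set $\hat y_t=y_{t,a_t}/(w_{t,a_t}+\gamma)$.
3. Give Algorithm 1 the vector $g_{t,e}=\hat y_t\,\mathbb I\{\pi_t(e)=a_t\}$.

---

*Remark* 4. For ordinary bandits, this is FTPL with Gumbel perturbations applied to the filtered losses $z^0$. It takes $O(K)$ amortized arithmetic operations per round and stores $O(K\log T)$ numbers.

## 7 ANALYSIS

Sections 7.1–7.3 prove Theorem 3. The remaining subsections prove Theorems 1 and 2.

### 7.1 BOUNDING THE REGRET ON THE INPUTS

Fix a phase with scale $S$. Let $A$ and $A'$ be the total costs of its loss steps and averaging steps, so that $E=A+A'$ at its end. We track the potential $\sum_j\Phi(z^j)$, which starts at $0$.

Since $\langle x(z),z\rangle+\Psi(x(z))=\Phi(z)$, a loss step changes the potential by $\langle x_t,g_t\rangle/S-s_t$. An averaging step with inputs $a,b$ and output $c$ changes it by
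$$2\Phi(c)-\Phi(a)-\Phi(b)=F(x(c),a)+F(x(c),b),$$
which is exactly its cost. The final potential is therefore $\sum_t\langle x_t,g_t\rangle/S-A+A'$.

Averaging preserves the sum of the registers, so at the end $\sum_jz^j=\sum_tg_t/S$. Using $\Phi(z)\le\langle u,z\rangle+\Psi(u)$ for each register gives
$$\sum_{t\in\text{phase}}\langle x_t-u,g_t\rangle\le S\big((J+1)\Psi(u)+A-A'\big)\le S(P-E)+2SA.\tag{4}$$

Every phase except the last has $S(P-E)\le-2SP$. The last has $S(P-E)\le SP$. If the last phase has a predecessor, that predecessor has half its scale and cancels this amount. So the terms $S(P-E)$ sum to at most $S_0P$. This proves (2).

### 7.2 BOUNDING THE NUMBER OF PHASES

Consider a loss step from $z$ to $z'=z+g_t/S$, and let $x'=x(z')$. Expanding the definition of $F$ gives
$$s_t=\langle x_t-x',g_t\rangle/S-F(x',z).\tag{5}$$
Let $G=S_0PT$. By (5), $A\le TG/S$. Taking $u=x(0)$ in the first inequality of (4) gives $A'\le A+TG/S$. Hence $E\le3TG/S$.

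A restart thus requires $S\le TG/P=T^2S_0$. There are at most $2J+2$ phases.

### 7.3 BOUNDING THE VARIATION OF THE ITERATES

The averaging schedule joins any two rounds of a phase by a chain of $O(J)$ steps. We use these chains to bound movement by cost.

Fix a phase and one pseudometric $\rho=\rho_i$. Label the loss step of local round $n$ by $(0,n)$, and its $j$-th averaging step by $(j,n)$. Let $o_{j,n}$ be the vector that this step produces, and put $v_{j,n}=x(o_{j,n})$. Let $e_{j,n}$ be the largest value of $\rho(x(a),v_{j,n})$ over the one or two register values $a$ that the step replaces. Set $v_{j,0}=x(0)$, and set $e_{j,n}=0$ when there is no step $(j,n)$.

By (1), the sum of $e_{j,n}^2$ over the pseudometrics is at most the cost of step $(j,n)$. We need three further facts.

- *Changing level.* If step $(j+1,n)$ occurs, then $o_{j,n}$ is one of its inputs. So
$$\rho(v_{j,n},v_{j+1,n})\le e_{j+1,n}.$$
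- *Advancing in time.* Suppose $2^j$ divides $n$. Between steps $(j,n)$ and $(j,n+2^j)$, only step $(j+1,n)$ can change register $j$. So
$$\rho(v_{j,n},v_{j,n+2^j})\le e_{j+1,n}+e_{j,n+2^j}.$$
- *Reaching an output.* The output of local round $n+1$ is $v_{0,n}$ or $v_{1,n}$. It is therefore within $e_{1,n}$ of $v_{0,n}$.

The three bounds also hold for $n=0$.

Consider the outputs of local rounds $n+1<n'+1$. Split $(n,n']$ into maximal dyadic intervals. Start at $v_{0,n}$, climb to the level of the first interval, and cross that interval with one advance in time. Move to the level of the next interval and repeat. Finally descend to $v_{0,n'}$. Each change of level is available, because both endpoints of a level-$j$ interval are divisible by $2^j$.

The levels first rise and then fall, so this chain has $O(J)$ links. Each $e_{j,k}$ appears $O(1)$ times in the resulting bound, and only when $n\le k\le n'$. By Cauchy–Schwarz, the squared distance between the two outputs is at most
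$$O(J)\sum_{k=n}^{n'}\sum_je_{j,k}^2.$$

Now sum over the increments along any increasing sequence of rounds in the phase. Each $k$ is counted at most twice. The steps of the last round of the phase are never used, and the earlier steps have total cost less than $3P$. Summing over the pseudometrics gives
$$\sum_i[x|_{\text{phase}}]_{\rho_i}^2=O(JP).$$

It remains to join the phases. Each begins at $x(0)$, so an increment from one phase to another is at most the sum of their two variations. Along an increasing sequence of rounds, each phase is entered at most once and left at most once. Hence
$$[x]_{\rho_i}^2\le5\sum_{\text{phases}}[x|_{\text{phase}}]_{\rho_i}^2.$$
There are $O(J)$ phases, and (3) follows. ∎

### 7.4 BOUNDING THE EFFECT OF THE ERRORS

**Lemma 2.** *In the setting of Theorem 3, suppose that $\mathcal X$ lies in a probability simplex, that $R\ge\log2$, and that (1) holds with $\rho_i(p,p')=|\sqrt{p_i}-\sqrt{p'_i}|$. Then the outputs $p_t$ satisfy, for every table $\xi$,*
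$$\sum_i\max_tp_{t,i}=O(RJ^3),\qquad\Big|\sum_t\langle p_t,\xi_t\rangle\Big|=O(RJ^4)\max_iV(\xi_{\cdot,i}).$$

*Proof.* Let $d_i=[p]_{\rho_i}$. Then $\max_t\sqrt{p_{t,i}}\le\sqrt{p_{1,i}}+d_i$, and the first claim follows from (3). Also
$$[p_{\cdot,i}]\le2\big(\sqrt{p_{1,i}}+d_i\big)d_i\le p_{1,i}+3d_i^2.$$
Apply Lemma 1 to each coordinate and sum, using (3) again. ∎

For the entropy regularizer, $F(p,z)=\mathrm{KL}(p\,\|\,x(z))$. Since $\mathrm{KL}(p\|p')\ge\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$, Lemma 2 applies. Moreover, if all $g_{t,e}\ge-S_0$, then $e^{-v}\le1-v+v^2$ for $v\ge-1$ gives
$$S_ts_t=\langle p_t,g_t\rangle+S_t\log\sum_ep_{t,e}\exp(-g_{t,e}/S_t)\le\frac1{S_0}\sum_ep_{t,e}g_{t,e}^2.\tag{6}$$

### 7.5 PROOF OF THEOREM 1

We prove the version with $N$ experts. Write $y_t(e)=y_{t,\pi_t(e)}$, and similarly for $\mu$ and $\xi$. Put $V=\max_eV(\xi_\cdot(e))$. We may assume $\Lambda\le KT$, since otherwise the bound is trivial. The inputs lie in $[0,1/\gamma]$ and $1/\gamma\le S_0PT$, so Theorem 3 applies.

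For $y\in[0,1]$ and $w>0$,
$$\frac{\gamma y}{w+\gamma}\le\frac{\gamma y}{w+\gamma y}\le\log\Big(1+\frac{\gamma y}w\Big).$$
Let $\mathbb E_t$ denote expectation over $a_t$ given everything chosen before it. The display implies
$$\mathbb E_t\exp(\gamma g_{t,e})\le\exp(\gamma y_t(e)),\qquad\mathbb E_t\exp(\gamma\hat y_t)\le\exp(\gamma K).$$
Apply Markov's inequality to the resulting supermartingales, and the Azuma–Hoeffding inequality to $\langle w_t,\xi_t\rangle-\xi_{t,a_t}$. With probability at least $1-\delta$, all of the following hold:
$$\sum_t\big(g_{t,e}-y_t(e)\big)\le\Lambda/\gamma\ \text{ for every }e,$$
$$\sum_t\hat y_t\le KT+\Lambda/\gamma\le2KT,$$
$$\sum_t\big(\langle w_t,\xi_t\rangle-\xi_{t,a_t}\big)\le\sqrt{2T\Lambda}.$$

We have $y_{t,a_t}=\langle p_t,g_t\rangle+\gamma\hat y_t$ and $\sum_ep_{t,e}g_{t,e}^2\le\hat y_t$. So (2) and (6) give, for every $e$,
$$\sum_t\big(y_{t,a_t}-y_t(e)\big)\le S_0P+\Big(\frac2{S_0}+\gamma\Big)2KT+\frac\Lambda\gamma=O\big(\sqrt{KT(P+\Lambda)}\big).$$

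The true regret against $e$ equals this reported regret plus $\sum_t\xi_t(e)-\sum_t\xi_{t,a_t}$. The first sum is at most $V$. Since $\langle w_t,\xi_t\rangle=\sum_ep_{t,e}\xi_t(e)$, Lemma 2 gives
$$-\sum_t\xi_{t,a_t}\le\sqrt{2T\Lambda}+O(VJ^4\log N).$$
Therefore
$$\max_e\sum_t\big(\mu_{t,a_t}-\mu_t(e)\big)=O\Big(\sqrt{KTJ\log(N/\delta)}+VJ^4\log N\Big).\tag{7}$$
Taking $N=K$ proves the theorem. ∎

### 7.6 PROOF OF THEOREM 2

The upper bound is Theorem 1 with $\delta=1/T$. A solid class contains the zero sequence, so the $\Omega(\sqrt{KT})$ lower bound for exact feedback (Auer et al., 2002) applies. It remains to force regret $\Omega(V(\xi))$ for each $\xi\in\mathcal E$ with $V(\xi)^2\ge8T$.

Take disjoint intervals that attain $V(\xi)$, and discard those with $|\xi(I)|<2$. The remaining intervals $I_k$, with $m_k=|\xi(I_k)|$, satisfy $\sum_km_k^2\ge V(\xi)^2/2$. On each of them, we let a loss of random sign occur first and be reported afterwards.

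**The shape of the errors.** Write $I_k=(s,s']$. For $s\le t\le s'$, define
$$M_t=\min\Big\{m_k,\ \max_{s\le u\le t}\operatorname{sgn}(\xi(I_k))\,\xi((s,u])\Big\},\qquad W_t=\min\{M_t,\,m_k-M_t\}.$$
For $t\in I_k$, put $h_t=W_t-W_{t-1}$.

The sequence $M$ increases from $0$ to $m_k$, and $M_t-M_u\le\mathrm{osc}_{(u,t]}(\xi)$. In particular, its steps are at most $1$. Consequently:

- $h(I_k)=0$, and $|h(I)|\le\mathrm{osc}_I(\xi)$ for every interval $I\subseteq I_k$;
- all positive values of $h_t$ precede all negative values;
- the positive values sum to $b_k=\max_tW_t\ge(m_k-1)/2\ge m_k/4$.

**The instance.** Draw independent uniform signs $\epsilon_k$. For $t\in I_k$, set
$$\mu_{t,1}=\tfrac12+\tfrac12\epsilon_k\max\{h_t,0\},\qquad y_{t,1}=\tfrac12+\tfrac12\epsilon_k\max\{-h_t,0\}.$$
All other losses and reports equal $1/2$.

The error of arm 1 on $I_k$ is $-\epsilon_kh_t/2$. Consider its sum over an interval $I$. Any $I_k$ contained in $I$ contributes zero. At most two others meet $I$, and each contributes at most $\mathrm{osc}_I(\xi)/2$ in absolute value. The error sequence therefore belongs to $\mathcal E$.

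**The regret.** If $t\in I_k$ and $h_t>0$, no earlier report depends on $\epsilon_k$. So the learner's expected total loss is $T/2$. The best arm has total loss $T/2+\min\{0,Z\}$, where $Z=\frac12\sum_k\epsilon_kb_k$. By Khintchine's inequality,
$$\mathbb E\,\mathrm{Reg}_T=\tfrac12\mathbb E|Z|=\Omega\Big(\big(\textstyle\sum_kb_k^2\big)^{1/2}\Big)=\Omega(V(\xi)).$$
Some fixed choice of signs attains this bound. ∎

## 8 HEAVY TAILS, HUBER CONTAMINATION AND LOCAL PRIVACY UNDER PAIRWISE INDEPENDENCE

We now return to the settings of [HRP]. Proofs are in Appendix C.

**Definition 3.** For each $(t,i)$, a clean law has mean $\mu_{t,i}$ and $\alpha$-th absolute moment at most $\sigma^\alpha$, where $\alpha\in(1,2]$. The law of the observation $\ell_{t,i}$ is a mixture of the clean law, with weight $1-\beta$, and an arbitrary law, with weight $\beta$. The array $(\ell_{t,i})$ is drawn before the game, independently of the learner's coins. For each arm, observations in different rounds are *pairwise* independent. Dependence across arms is unrestricted.

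In this model, an observation can be a deterministic function of earlier ones. Martingale arguments about the noise are therefore unavailable.

**Theorem 4.** *In the model of Definition 3, a learner that knows $\alpha,\sigma,\beta$ can achieve*
$$\mathbb E\,\mathrm{Reg}_T=\widetilde O\Big(\sigma K^{1-1/\alpha}T^{1/\alpha}+\sigma T\beta^{1-1/\alpha}\Big).$$
*If each observation must also pass through an $\varepsilon$-LDP mechanism, with $\varepsilon\le1$, it can achieve*
$$\mathbb E\,\mathrm{Reg}_T=\widetilde O\Big(\sigma T\big(\varepsilon^{-1}\sqrt{K/T}+\beta\big)^{1-1/\alpha}\Big).$$
*For clean losses in $[0,1]$, the private bound improves to $\widetilde O(\sqrt{KT}/\varepsilon+\beta T)$.*

*Remark* 5. The first bound matches, up to logarithms, the lower bound for i.i.d. losses (Bubeck et al., 2013; [HRP], Theorem 3). The second has the order known for locally private i.i.d. losses (Tao et al., 2022; Zhou & Zhang, 2024). It gives the joint treatment of privacy and contamination proposed in the conclusion of [HRP].

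*Remark* 6. We use none of the regret upper bounds of [HRP]. The proof of its Lemma 5 multiplies a lower bound on the next arm probability by a loss estimate, which is valid only for nonnegative estimates. We handle negative reports with a log-barrier term.

## 9 OTHER FEEDBACK MODELS

Algorithm 1 can replace FTRL inside other algorithms. The proofs are in Appendix D.

**Theorem 5.** *The following bounds are achievable without knowing the errors.*

**(a)** *For bandits with $N$ experts, bound (7) holds with probability at least $1-\delta$. Here $V$ is the largest 2-variation of an expert's cumulative error.*

**(b)** *Consider $N\ge2$ actions spanning $\mathbb R^d$, with oblivious true losses in $[-1,1]$ and oblivious linear reports $y_{t,a}=\langle a,\theta_t\rangle\in[-1,1]$. Then*
$$\mathbb E\,\mathrm{Reg}_T=O\big(\sqrt{dTJ\log N}+VJ^4\log N\big).$$

**(c)** *Consider convex losses $f_t$ on $\mathcal X$, and let $\Psi$ be 2-strongly convex for a norm. Suppose the learner receives $g_t=\nabla f_t(x_t)+\xi_t$ with $\|g_t\|_*\le1$. The errors may depend arbitrarily on the iterates. Then, deterministically and for every $u\in\mathcal X$,*
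$$\sum_t\big(f_t(x_t)-f_t(u)\big)=O\Big(\sqrt R\,\big(\sqrt{TJ}+J^{5/2}V(\xi)\big)\Big).$$

## 10 CONCLUSION

Up to logarithms, the worst-case price of feedback errors in adversarial bandits is the 2-variation of their cumulative sums. One algorithm attains it for every solid class, because a no-regret learner can keep the 2-variation of its own iterates polylogarithmic. We have not optimized the logarithmic factors. Their sharp form remains open, as does the optimal coefficient of $V$ when there are exponentially many experts.

# Appendix

## A OMITTED DETAILS IN SECTION 4

**Lemma 3.** *Let $H\ge1/2$. If $\mathbb E\,\xi_{\cdot,i}(I)^2\le v|I|^{2H}$ for all arms and intervals, then $\mathbb EV\le(J+1)\sqrt{2Kv}\,T^H$.*

*Proof.* Splitting intervals into dyadic pieces and applying Cauchy–Schwarz gives
$$V(\xi_{\cdot,i})^2\le2(J+1)\sum_{I\subseteq[T]\text{ dyadic}}\xi_{\cdot,i}(I)^2.$$
Each of the $J+1$ levels contributes at most $vT^{2H}$ to the expectation of the sum. Finally, use $V^2\le\sum_iV(\xi_{\cdot,i})^2$. ∎

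*Proof of Corollary 1.* For the first three rows, we compute the supremum in Theorem 2.

If $q\le2$, then $V\le V_q$, and the constant sequence $B/T$ has $V=V_q=B$.

If $q>2$, put $\tau^*=(B^q/T)^{1/(q-1)}$, with $\tau^*=B$ for $q=\infty$. The claimed error term is $\sqrt{\tau^*T}$. Hölder's inequality and $V_1\le T$ give $V^2\le\tau^*T$. If $\tau^*<1$, this term is absorbed by $\sqrt{KT}$. Otherwise let $\tau=\lfloor\tau^*\rfloor$, and let $\xi$ alternate between $+1$ and $-1$ on blocks of length $\tau$. Then $|\xi(I)|\le\min\{\tau,|I|\}$, so $V_q\le B$. Also $V^2\ge\tau^2\lfloor T/\tau\rfloor\ge\tau^*T/4$.

In the last row, the upper bound follows from Theorem 1 and Lemma 3. For the lower bound, let $\Delta=\min\{1/4,\sqrt K\,T^{H-1}\}$. Draw $i^*$ and $j$ independently and uniformly from $[K]$. In every round, set
$$\mu_{t,i}=\tfrac12-\Delta\,\mathbb I\{i=i^*\},\qquad\xi_{t,i}=\Delta\big(1/K-\mathbb I\{i=j\}\big).$$
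Given $i^*$, the errors have mean zero and satisfy $\mathbb E\,\xi_{\cdot,i}(I)^2\le\Delta^2|I|^2/K\le|I|^{2H}$.

The reports lie in $[0,1]$ and are symmetric in $i^*$ and $j$. Hence
$$2\,\mathbb P(a_t=i^*)=\mathbb P(a_t=i^*)+\mathbb P(a_t=j)\le1+1/K.$$
The expected regret is therefore at least $\Delta T/4$ for some value of $i^*$. ∎

*Proof of the bound in Remark 3.* In each round, play a uniformly random surviving arm, and keep importance-weighted estimates of the cumulative reports. By Freedman's inequality, with probability at least $1-1/T$, the estimate for every survivor at every time $t$ is accurate to within $c_t=O(\sqrt{Kt\log T}+K\log T)$. It is then within $c_t+B$ of $t\mu_i$.

Discard an arm when its estimate exceeds the smallest surviving estimate by more than $2(c_t+B)$. The best arm survives, and every survivor has gap at most $4(c_t+B)/t$. Summing over $t$ gives $\widetilde O(\sqrt{KT}+B)$. ∎

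## B OMITTED DETAILS IN SECTION 5

*Proof of Proposition 1.* Give arm 2 loss and report $1/2$ throughout. Let $y_{t,1}=1/2-d_t/4$ with $d_t\in\{-1,0,1\}$, and put $D_t=\sum_{s\le t}d_s$. The rule plays arm 1 with some probability $f(D_{t-1})$. Let $m=\lfloor T^{2/3}\rfloor$ and
$$a=\frac1m\sum_{k=0}^{m-1}f(k),\qquad b=\frac1m\sum_{k=0}^{m-1}f(-k).$$

Consider the two error-free instances in which $d_t$ equals $+1$, respectively $-1$, for $m$ rounds and then equals $0$. Their regrets are $m(1-a)/4$ and $mb/4$. If either is at least $m/16$, we are done. Otherwise $a-b\ge1/2$.

Now let $D$ follow the cycle $0\to m\to-m\to0$ in unit steps, $\lfloor T/(4m)\rfloor$ times, and then stay at $0$. Put $c=1/\sqrt{2m}$, which is at most $1/4$ for large $T$. Set
$$\mu_{t,1}=y_{t,1}+c\operatorname{sgn}(D_{t-1})\,\mathbb I\{|D_{t-1}|<m\}.$$
Then $|\xi(I)|\le c\min\{2m,|I|\}$, so $V^2\le2c^2mT=T$.

Over one cycle, both arms have the same total true loss. The learner's expected excess over this loss is
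$$\tfrac14\big(f(m)-f(-m)\big)+2cm(a-b)\ge\sqrt{m/2}-\tfrac14.$$
Summing over the cycles gives $\Omega(T/\sqrt m)=\Omega(T^{2/3})$. ∎

## C OMITTED DETAILS IN SECTION 8

**Lemma 4** (Signed Reports)**.** *For each $r>0$, there is a bandit algorithm with the following property. For all fixed tables with $|\mu_{t,i}|\le\sigma$ and $|y_{t,i}|\le r$,*
$$\mathbb E\,\mathrm{Reg}_T=O\big(\sigma+J^2Kr+J^4Q/r+J^5V\big),\qquad\text{where }Q=\max_i\sum_ty_{t,i}^2.$$

*Proof.* Let $\mathcal X$ be the set of distributions with all $p_i\ge1/(KT)$. Use the hybrid of entropy and log-barrier (cf. Bubeck et al., 2018)
$$\Psi(p)=\sum_i(p_i-1/K)\log(Kp_i),\qquad R=2\log T.$$
Run Algorithm 1 with $S_0=2Kr$. Draw $a_t\sim p_t$ and use $g_{t,i}=y_{t,i}\mathbb I\{a_t=i\}/p_{t,i}$. This vector has at most one nonzero entry, of size at most $rKT\le S_0PT$.

With $p=x(z)$, first-order optimality gives
$$F(p',z)\ge\mathrm{KL}(p'\|p)+\frac1K\sum_i\Big(\frac{p'_i}{p_i}-1-\log\frac{p'_i}{p_i}\Big).$$
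So Theorem 3 and Lemma 2 apply.

Put $\lambda=Ky_{t,a_t}/S_t\in[-1/2,1/2]$. By (5),
$$Ks_t\le\sup_{b>0}\big\{(1-b)\lambda-(b-1-\log b)\big\}=\lambda-\log(1+\lambda)\le\lambda^2.$$
Thus (2) becomes
$$\sum_t\langle p_t-u,g_t\rangle\le2KrP+\frac1r\sum_ty_{t,a_t}^2.$$

The estimates are conditionally unbiased for $y_t$. By Lemma 2,
$$\mathbb E\sum_ty_{t,a_t}^2=\mathbb E\sum_{t,i}p_{t,i}y_{t,i}^2\le Q\,\mathbb E\sum_i\max_tp_{t,i}=O(J^4Q).$$

Let $u$ mix the best arm with the uniform distribution, giving the latter weight $1/T$. Competing with $u$ instead of the best arm costs at most $2\sigma$. Replacing $y$ by $\mu$ costs at most $V$ for $u$, and $O(J^5V)$ for the learner by Lemma 2. ∎

*Proof of Theorem 4.* As in [HRP], skip large observations by setting $y_{t,i}=\ell_{t,i}\mathbb I\{|\ell_{t,i}|\le r\}$. Let $m_{t,i}=\mathbb Ey_{t,i}$ and $v=\sigma^\alpha r^{2-\alpha}+\beta r^2$. Skipping changes a clean mean by at most $\sigma^\alpha r^{1-\alpha}$, and contamination changes the skipped mean by at most $2\beta r$. Hence
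$$|m_{t,i}-\mu_{t,i}|\le2v/r,\qquad\mathbb Ey_{t,i}^2\le v,\qquad\mathbb Ey_{t,i}^4\le r^2v.$$

**Without privacy.** By pairwise independence, variances add over rounds. Applying Lemma 3 to $y-m$ with $H=1/2$ gives
$$\mathbb EV\le2Tv/r+(J+1)\sqrt{2KTv}.$$
Similarly,
$$\mathbb EQ\le Tv+\Big(\sum_i\operatorname{Var}\sum_ty_{t,i}^2\Big)^{1/2}\le Tv+r\sqrt{KTv}.$$
Apply Lemma 4 conditionally on the table. Since $2\sqrt{KTv}\le Kr+Tv/r$, the expected regret is $\widetilde O(\sigma+Kr+Tv/r)$. The choice $r=\sigma(K/T+\beta)^{-1/\alpha}$ gives the first claim.

**With privacy.** Let $\kappa=(e^\varepsilon-1)/(e^\varepsilon+1)\ge\varepsilon/3$. Using independent coins, each user releases a bit that equals $1$ with probability $\frac12+\frac{\kappa y_{t,i}}{2r}$. This randomized response is $\varepsilon$-LDP.

Run Algorithm 2 on the bits, and treat their expectations as the true losses. The bits of each arm are pairwise independent. By Theorem 1 and Lemma 3, the expected regret for these losses is $\widetilde O(\sqrt{KT})$. Rescaling by $2r/\kappa$ and restoring the bias gives
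$$\mathbb E\,\mathrm{Reg}_T\le\widetilde O\big(r\sqrt{KT}/\varepsilon\big)+4Tv/r.$$
Choose $r=\sigma(\varepsilon^{-1}\sqrt{K/T}+\beta)^{-1/\alpha}$. For clean losses in $[0,1]$, choose $r=1$ instead. The bias is then at most $2\beta$ per entry. ∎

## D OMITTED DETAILS IN SECTION 9

*Proof of Theorem 5.* Part (a) was proved in Section 7.5.

**(b)** We use the standard least-squares estimator (see Bubeck et al., 2012). Write $\Sigma(w)=\sum_aw_aaa^\top$. By the Kiefer–Wolfowitz theorem, some distribution $\nu$ on the actions satisfies $a^\top\Sigma(\nu)^{-1}a\le d$ for every action $a$.

Use the entropy regularizer, and put $\gamma=\sqrt{dP/T}$ and $S_0=d/\gamma$. We may assume $\gamma\le1/2$, since otherwise the bound is trivial. Draw $a_t$ from $w_t=(1-\gamma)p_t+\gamma\nu$, and set
$$g_{t,a}=a^\top\Sigma(w_t)^{-1}a_t\,y_{t,a_t}.$$
This estimate is unbiased for $y_{t,a}$. It satisfies $|g_{t,a}|\le S_0$ and $\mathbb E_t\sum_ap_{t,a}g_{t,a}^2\le2d$. By (2), (6) and Lemma 2,
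$$\mathbb E\,\mathrm{Reg}_T\le2\gamma T+S_0P+4dT/S_0+O(VJ^4\log N).$$
The first three terms sum to $7\sqrt{dPT}$.

**(c)** Strong convexity gives (1) with the single metric $\|x-x'\|$. In particular, $\|x-x(0)\|\le\sqrt R$ on $\mathcal X$. Take $S_0=\sqrt{T/P}$. Then $2\sqrt R\le S_0PT$, so Theorem 3 applies.

By (5), $s_t\le\sup_{b\ge0}(b/S_t-b^2)=1/(4S_t^2)$. So (2) gives $\sum_t\langle x_t-u,g_t\rangle=O(\sqrt{PT})$. Lemma 1, applied to $x_t-u$, and (3) give
$$\Big|\sum_t\langle x_t-u,\xi_t\rangle\Big|=O\big(\sqrt R\,J^{5/2}V(\xi)\big).$$
Convexity gives $f_t(x_t)-f_t(u)\le\langle x_t-u,g_t-\xi_t\rangle$, and the claim follows. ∎
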